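# Efficient estimation of linear functionals of the error distribution in linear regression with proportionally many normal covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear regression with $n$ observations, $p$ normal covariates, $p/n\to\gamma\in(0,1)$, unrestricted coefficients, and an unknown error distribution with an exponential moment. For log-concave error densities with finite Fisher information we find the exact efficiency bound for $Eh(\varepsilon)$, and we attain it without knowing the density. This holds if $h$ is the convolution of a function of polynomial growth with a normal density whose variance exceeds a critical value $\tau_*$. If $h$ is not a normal convolution with variance $\tau_*$, the root-$n$ rate is impossible in the local minimax sense. The usual estimator of the error variance is inefficient at each of these densities except the normal. Over Hölder classes of densities, the error distribution function has a logarithmic minimax rate.

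*AMS subject classifications.* Primary 62G05, 62G20, 62J05.

*Key words and phrases.* Leave-one-out residual, proportional asymptotics, deconvolution, variance estimator, local asymptotic normality, efficient estimator.

## 1. Introduction

Let $Y=r(X)+\varepsilon$, with a centered error that is independent of the covariate. How much information about the error distribution is lost because $r$ is unknown? Müller, Schick and Wefelmeyer (2004) answered this for smooth $r$ and linear functionals $Eh(\varepsilon)$. The average of $h$ over suitable leave-one-out residuals is efficient, with asymptotic variance
$$\operatorname{Var}\big(h(\varepsilon)-E[h'(\varepsilon)]\varepsilon\big).\tag{1.1}$$
An unknown smooth function therefore costs no more than an unknown constant.

We answer the same question in a model in which $r$ cannot be estimated consistently. The observations are independent and satisfy
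$$Y_i=\alpha+\beta^\top X_i+\varepsilon_i,\qquad X_i\sim N_p(\mu,\Sigma),\qquad i=1,\dots,n,\qquad p/n\to\gamma\in(0,1).\tag{1.2}$$
The parameters $\alpha,\beta,\mu$ and the positive definite matrix $\Sigma$ are unknown and unrestricted.

Write $\varphi_t$ for the $N(0,t)$ density, $f$ for the error density, and $J_t$ for the Fisher information for location of $f*\varphi_t$. Suppose $f$ is log-concave with finite Fisher information. Then
$$\tau_*J_{\tau_*}=\gamma\tag{1.3}$$
has a unique solution. Suppose $h=h_t*\varphi_t$, with $h_t$ of polynomial growth, for all $t$ up to some value above $\tau_*$. We prove that the efficiency bound for $Eh(\varepsilon)$ is
$$V_*=\operatorname{Var}\big(h_{\tau_*}(\xi)-E[h'(\varepsilon)]\xi\big)-\frac{\tau_*^2}{2\gamma}\big(Eh''(\varepsilon)\big)^2,\qquad \xi=\varepsilon+\tau_*^{1/2}Z.\tag{1.4}$$
Here and below $Z$ is standard normal and independent of $\varepsilon$. We construct one estimator that is regular and asymptotically normal with variance $V_*$ at every such $f$. As $\gamma\to0$, (1.4) tends to (1.1).

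The first term of (1.4) is the variance for deconvolution from independent copies of $\xi$ with known $\tau_*$. The second term shows that the regression data can be more informative than such a sample.

A condition like the one on $h$ is necessary. Unless $h$ is a convolution with $\varphi_{\tau_*}$, the bound is infinite. In particular, the mean absolute error and the distribution function have infinite bounds for every $\gamma\in(0,1)$. For the distribution function we show that the minimax rate over Hölder classes of order $s$ is $(\log n)^{-(s+1)/2}$.

Residual empirical processes with $p=o(n)$ are studied by Portnoy (1986) and Mammen (1996). Moment corrections for least squares residuals go back at least to Anscombe (1961). For $p$ proportional to $n$, the limiting risk of M-estimators of $\beta$ is due to El Karoui et al. (2013), Donoho and Montanari (2016) and El Karoui (2018). Equation (1.3) describes the best such risk; see Bean et al. (2013) and Advani and Ganguli (2016), and Barbier et al. (2019) for Bayes risks. Bellec and Koriyama (2025) estimate the risk consistently and use this to select a loss function. Lee and Deb (2026) study the estimation of a parametric prior for the coefficients.

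The work closest to ours is El Karoui and Purdom (2018). They propose to deconvolve leave-one-out residuals for bootstrapping, and they point to the slow rates of Fan (1991) for normal deconvolution. To our knowledge, neither an information bound nor an efficient estimator for the error distribution was known in this regime.

Our upper bound combines leave-one-out expansions in the style of El Karoui (2018) with the covariance identity (6.6) of Müller, Schick and Wefelmeyer (2004). The cross terms in that identity are negligible in their setting but contribute to the limit here. Our lower bound adds observations one at a time and uses the approximate normality of random projections, as in Reeves and Pfister (2019); see also Diaconis and Freedman (1984). We apply this method to the score for the error density.

Sections 2 and 3 construct the estimator, and Section 4 treats the error variance. Section 5 contains the efficiency results, and Section 6 treats the distribution function. The proofs are in Section 7. We make no claims for non-normal covariates, and our lower bounds use that $\beta$ is unrestricted.

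## 2. Result

Let $\mathcal F_m$ be the set of distributions with mean zero, variance at least $1/m$, and $Ee^{|\varepsilon|/m}\le2$. These sets are weakly compact and increase with $m$.

**Assumption 1.** The error distribution $F_n$ may depend on $n$. All $F_n$ belong to one $\mathcal F_m$ and converge weakly to $F$.

**Assumption 2.** There is a $w\in(0,\infty]$ such that, for each $t<w$, we have $h=h_t*\varphi_t$ with a smooth function $h_t$ which, together with each of its derivatives, has polynomial growth.

The function $h_t$ is unique and satisfies $\partial_th_t=-h_t''/2$. Polynomials, sines and cosines have $w=\infty$, so moments and the characteristic function are covered. Assumption 2 also holds for $h=g*\varphi_w$ with $g$ measurable and of polynomial growth.

Call a smooth function $\psi$ a *score* if $\inf\psi'>0$ and all derivatives of positive order are bounded. Put $z_i=(1,X_i^\top)^\top$, and let $\hat\theta=(\hat\alpha,\hat\beta)$ solve
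$$\sum_{i=1}^n z_i\psi(Y_i-z_i^\top\hat\theta)=0 .$$
Let $\hat\theta^{(i)}$ be the solution without observation $i$. The ordinary and the leave-one-out residuals are $r_i=Y_i-z_i^\top\hat\theta$ and $e_i=Y_i-z_i^\top\hat\theta^{(i)}$. Let $\bar e$ be the average of the $e_i$. Fix $t_0<w$ and set
$$\hat\tau=\frac1p\sum_{i=1}^n(e_i-r_i)^2,\qquad \hat H_\psi=\frac1n\sum_{i=1}^nh_{\hat\tau\wedge t_0}(e_i-\bar e).\tag{2.1}$$

For $\kappa\ge0$ let $\eta(e,\kappa)$ be the solution of $\eta=\kappa\psi(e-\eta)$, and let $\eta'$ be its derivative in $e$. With $\varepsilon\sim F$, $\xi=\varepsilon+\tau^{1/2}Z$ and $\eta=\eta(\xi-a,\kappa)$, consider the equations
$$E\eta=0,\qquad E\eta'=\gamma,\qquad E\eta^2=\gamma\tau\tag{2.2}$$
in $(a,\tau,\kappa)$. This is the system of El Karoui et al. (2013) with an intercept added. Put $c_j=\int h^{(j)}dF$.

**Theorem 1.** *Let $\psi$ be a score and let Assumption 1 hold. Then (2.2) has a unique solution $(a_\psi,\tau_\psi,\kappa_\psi)$. If Assumption 2 holds and $\tau_\psi<t_0$, then*
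$$n^{1/2}\Big(E\hat H_\psi-\int h\,dF_n\Big)\to0,\qquad nE\Big(\hat H_\psi-\int h\,dF_n\Big)^2\to V_\psi,$$
*where, at that solution,*
$$V_\psi=\operatorname{Var}\big(h_\tau(\xi)-c_1\xi\big)-\frac{\tau^2c_2^2}{2\gamma}+\frac{\big(E[h_\tau'(\xi)\eta]-\tau c_2\big)^2}{E[\eta'(1-\eta')]}.\tag{2.3}$$

## 3. Choice of the score

Write $f_t=f*\varphi_t$, $\ell_t=-f_t'/f_t$, $\ell=-f'/f$, and let $\sigma^2$ be the variance of $F$.

**Assumption 3.** $F$ belongs to some $\mathcal F_m$ and has a density $f$ with finite Fisher information $J$. The function $t\mapsto tJ_t$ takes the value $\gamma$ at exactly one point $\tau_*$, and its derivative there is positive.

We recall some standard facts. We have $1/(\sigma^2+t)\le J_t\le\min(J,1/t)$, and the first inequality is strict unless $f$ is normal. Hence $tJ_t$ tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$. For $\xi=\varepsilon+t^{1/2}Z$,
$$\ell_t(\xi)=E(\ell(\varepsilon)|\xi)=t^{-1/2}E(Z|\xi),\qquad t\ell_t'(\xi)=1-\operatorname{Var}(Z|\xi)<1 .$$
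The formula $dJ_t/dt=-\int\ell_t'^2f_t$ of McKean (1966) gives
$$\frac{d}{dt}(tJ_t)=\int\ell_t'(1-t\ell_t')f_t .\tag{3.1}$$
If $f$ is log-concave, so is $f_t$, and (3.1) is positive. Thus Assumption 3 holds for every $\gamma$ and every centered log-concave density with finite Fisher information. Examples are the normal, logistic, Laplace and Gumbel densities.

The best score depends on $f$, so we choose it from the data. Introduce
$$W=\sum_{i=1}^n\psi'(r_i)z_iz_i^\top,\qquad L_i=\psi'(r_i)z_i^\top W^{-1}z_i .$$
To estimate $V_\psi$, write $c_j=Eh_\tau^{(j)}(\xi)$ in (2.3). Then replace $(\xi,\eta,\eta')$ by $(e_i-\bar e,\,e_i-r_i,\,L_i)$, expectations by averages, $\tau$ by $\hat\tau\wedge t_0$, and $\gamma$ by $p/n$. Call the result $\hat V_\psi$.

Choose scores $\psi_1,\psi_2,\dots$ that contain, for each integer $k$, a dense subset of the scores with $1/k\le\psi'\le k$. Density refers to locally uniform convergence of $\psi$ and $\psi'$. Choose $t_m\uparrow w$ with $t_m<w$ and $t_m\le m$. Using $t_m$ in place of $t_0$, set
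$$\hat H^{(m)}=\sum_{j=1}^m\hat\omega_j\hat H_{\psi_j},\qquad \hat\omega_j\propto\big(t_m-1/m-\hat\tau_{\psi_j}\big)_+\exp(-m\hat V_{\psi_j}).\tag{3.2}$$
The weights sum to one. If they all vanish, put $\hat H^{(m)}=0$.

**Theorem 2.** *Let Assumption 2 hold. There are integers $m_n\to\infty$, not depending on the error distribution, such that $\hat H=\hat H^{(m_n)}$ has the following property. Under Assumption 1, if $\tau_\psi<w$ for some score $\psi$, then $\hat H$ has bias $o(n^{-1/2})$ and*
$$\limsup_n\,nE\Big(\hat H-\int h\,dF_n\Big)^2\le\inf\{V_\psi:\tau_\psi<w\}.$$
*If $F$ has a log-concave density with finite Fisher information and $\tau_*<w$, then such scores exist and the infimum is at most $V_*$.*

Every sufficiently slowly increasing sequence $m_n$ will do. We do not give an explicit rate.

## 4. Estimating the error variance

Least squares corresponds to $\psi(z)=z$. It has $\eta=\gamma\xi$, and $\tau_\psi$ equals
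$$\tau_0=\sigma^2\gamma/(1-\gamma).$$
The usual variance estimator is the residual sum of squares divided by $n-p-1$. By the formula for the variance of a quadratic form, its asymptotic variance is $V_0=\operatorname{Var}(\varepsilon^2)+2\sigma^2\tau_0$. This agrees with (2.3).

For $h(z)=z^2$ our estimator (2.1) is the sample variance of the leave-one-out residuals minus $\hat\tau\wedge t_0$. Since $\operatorname{Var}(\xi^2)=\operatorname{Var}(\varepsilon^2)+4\sigma^2\tau+2\tau^2$, Theorem 2 and (1.4) give the following.

**Corollary 1.** *If $f$ is log-concave with finite Fisher information, then the estimator $\hat H$ of $\sigma^2$ has asymptotic mean squared error at most*
$$V_*=V_0-2\sigma^2(\tau_0-\tau_*)^2/\tau_0 .$$
*This is smaller than $V_0$ unless $f$ is normal.*

The last statement holds because $\tau_0J_{\tau_0}>\gamma$ for non-normal $f$. For smooth regression functions, Müller, Schick and Wefelmeyer (2004) found that the variance is the one functional for which estimation of $r$ never matters to first order. Here it matters, and so does the choice of estimator.

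They also observed that, for normal errors, residuals estimate the third moment with variance $6\sigma^6$, while the empirical moment of the true errors has variance $15\sigma^6$. Formula (1.4) gives $6\sigma^6/(1-\gamma)^3$. The advantage of residuals therefore persists exactly for $\gamma<1-(2/5)^{1/3}\approx0.263$.

## 5. Efficiency

Let Assumption 3 hold. Let $\mathcal V$ be the space of bounded $C^1$ functions $v$ with bounded derivative and $\int vf=0$. For $v\in\mathcal V$ consider the submodel
$$Y_i=\beta^\top X_i+\varepsilon_i,\qquad X_i\sim N_p(0,I),\qquad \varepsilon_i\sim f(1+tv).\tag{5.1}$$
This is (1.2) with intercept $\alpha_t=t\int zv(z)f(z)\,dz$ and errors $\varepsilon_i-\alpha_t$.

Let $\mathcal G_n$ be the $\sigma$-field of events invariant under all maps $Y_i\mapsto Y_i+b^\top X_i$. Our estimators are $\mathcal G_n$-measurable. On $\mathcal G_n$ the distribution does not depend on $\beta$, and the score and the Fisher information for $t$ are
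$$U_n(t)=E_t\Big(\sum_{i=1}^n\frac{v(\varepsilon_i)}{1+tv(\varepsilon_i)}\,\Big|\,\mathcal G_n\Big),\qquad I_n(t)=E_tU_n(t)^2 .$$
Le Cam and Yang (1988) treat this kind of information loss in general.

In this section $\tau=\tau_*$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(f_\tau)$. Define
$$Kv(\xi)=E(v(\varepsilon)|\xi),\qquad \lambda=\frac{f_\tau''}{2f_\tau}=\frac{\ell_\tau^2-\ell_\tau'}2,\qquad \Gamma=\frac{\gamma}{2\tau^2}-\|\lambda\|^2 .$$
The functions $\ell_\tau$, $Kv$ and their derivatives are polynomials in the conditional moments $E(Z^j|\xi)$ and $E(v(\varepsilon)Z^j|\xi)$. They therefore have moments of all orders, which justifies our integrations by parts.

One such integration gives $4\|\lambda\|^2=\int(\ell_\tau'^2+\ell_\tau^2\ell_\tau')f_\tau$. By (3.1) and $\tau\ell_\tau'<1$, this is less than $2J_\tau/\tau$. Hence $\Gamma>0$.

**Proposition 1.** *Let Assumption 3 hold, $v\in\mathcal V$ and $t_n\to0$. Then*
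$$\limsup_n\frac{I_n(t_n)}n\le I(v):=\|Kv\|^2+\frac{\langle Kv,\lambda\rangle^2}{\Gamma}.$$

Define the local minimax risk
$$R=\lim_{c\to\infty}\liminf_n\ \inf_T\ \sup\ nE\big(T-Eh(\varepsilon)\big)^2 .$$
The infimum is over all estimators. The supremum is over $\alpha$, $\beta$, and the error distributions obtained by centering a density $\tilde f$ with $|\tilde f-f|\le cn^{-1/2}f$. The covariate distribution may be taken as known.

**Theorem 3.** *Let Assumption 3 hold.*

*(a) If Assumption 2 holds with $w>\tau_*$, then $R\ge V_*$.*

*(b) If $h$ is measurable and of polynomial growth, and $R<\infty$, then $h=q*\varphi_{\tau_*}$ $F$-almost everywhere for some $q\in L_2(f_{\tau_*})$.*

Part (b) is a range condition of the type known from van der Vaart (1991) for i.i.d. models. Theorem 3 does not require log-concavity, but the next result does. Let $\Lambda_n(s)$ be the likelihood ratio on $\mathcal G_n$ of $t=sn^{-1/2}$ to $t=0$.

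**Theorem 4.** *Let $f$ be log-concave with finite Fisher information. For every $v\in\mathcal V$, under $t=0$,*
$$\log\Lambda_n(s)=sn^{-1/2}U_n(0)-\tfrac12s^2I(v)+o_p(1),\qquad n^{-1/2}U_n(0)\Rightarrow N(0,I(v)).$$
*If Assumption 2 holds with $w>\tau_*$, then $R=V_*$, and $n^{1/2}(\hat H-Eh(\varepsilon))\Rightarrow N(0,V_*)$ under $f$ and under each of these local alternatives. Thus $\hat H$ is regular and efficient.*

A function $q*\varphi_\tau$ as in Theorem 3(b) is analytic on the vertical strip over the interior of the convex hull of the support of $F$. Hence $R=\infty$ for $h(z)=\mathbf 1[z\le z_0]$ with $0<F(z_0)<1$. The same holds for $h(z)=|z|^k$, $k>0$, unless $k$ is an even integer.

For the smoothed density $f*\varphi_w(0)$ there is a sharp threshold in the dimension.

**Corollary 2.** *Let $f$ be log-concave with finite Fisher information, and let $h=\varphi_w$. Then $R<\infty$ if and only if $\gamma<wJ_w$.*

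Indeed, $\gamma<wJ_w$ means $w>\tau_*$, and then Theorem 4 applies. Conversely, $e^{z^2/2\tau}\,q*\varphi_\tau(z)$ tends to zero along vertical lines by the Riemann–Lebesgue lemma. The function $e^{z^2/2\tau}\varphi_w(z)$ does so only if $w>\tau$.

## 6. Estimating the distribution function

Let $\mathcal H(s,m)$ consist of the distributions in $\mathcal F_m$ whose density has Hölder norm of order $s$ at most $m$.

**Theorem 5.** *Let $s>0$ and $z_0\in\mathbf R$, and let $m$ be sufficiently large. In model (1.2),*
$$\inf_T\ \sup E\big(T-F(z_0)\big)^2\asymp(\log n)^{-(s+1)},$$
*where the supremum is over $\alpha,\beta,\mu,\Sigma$ and $F\in\mathcal H(s,m)$.*

The slow rate anticipated by El Karoui and Purdom (2018) for their method is thus unavoidable for every method, however small $\gamma$ is.

## 7. Proofs

Write $A\prec c_n$, or $A=O_\prec(c_n)$, if $(E|A|^q)^{1/q}=O(n^\delta c_n)$ for all $q\ge1$ and $\delta>0$. Call an event *rare* if its probability is $O(n^{-q})$ for all $q$. Rare events can be ignored in expectations of variables that are $\prec n^C$.

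Consider the design matrices below, with or without a column of ones. Their extreme singular values divided by $n^{1/2}$, and the reciprocals of these ratios, are bounded outside a rare event and have bounded moments of each order for large $n$. For normal matrices see Davidson and Szarek (2001) and Chen and Dongarra (2005). By rotation invariance, the column of ones can be replaced by a normal column rescaled to length $n^{1/2}$.

### Leave-one-out expansions

The variables $e_i,r_i,L_i$ are unchanged if we standardize the covariates and subtract the regression function. So take $\alpha=0$, $\beta=\mu=0$ and $\Sigma=I$. Superscripts indicate omitted observations. Put
$$\vartheta=(a,\tau,\kappa)=(\hat\alpha,|\hat\beta|^2,\operatorname{tr}W^{-1}),\qquad \zeta_i=-X_i^\top\hat\beta^{(i)},$$
$$\kappa_i=z_i^\top(W^{(i)})^{-1}z_i,\qquad G=z_1^\top(W^{(12)})^{-1}z_2 .$$
Then $e_i=\varepsilon_i+\zeta_i-a^{(i)}$. Given the other observations, $\zeta_i$ is $N(0,\tau^{(i)})$ and independent of $\varepsilon_i$.

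The mean value theorem gives $\sum z_i\psi(\varepsilon_i)=\bar W\hat\theta$ with $\bar W\ge\inf\psi'\sum z_iz_i^\top$. Hence $\vartheta$ has bounded moments. Moment bounds for normal quadratic forms give $G\prec n^{-1/2}$ and $\kappa_i-\kappa^{(i)}\prec n^{-1/2}$.

**Lemma 1.** *The differences $\vartheta-\vartheta^{(1)}$, $\vartheta^{(1)}-\vartheta^{(12)}$ and $\kappa_1-\kappa_1^{(2)}$ are $\prec n^{-1}$. Moreover,*
$$\zeta_1-\zeta_1^{(2)}=-G\psi(r_2^{(1)})+O_\prec(n^{-1}),\tag{7.1}$$
$$e_1-r_1=\eta(e_1,\kappa_1)+O_\prec(n^{-1}),\qquad L_1=\eta'(e_1,\kappa_1)+O_\prec(n^{-1}),\tag{7.2}$$
$$z_1^\top W^{-2}z_1=(1-L_1)^2\operatorname{tr}W^{-2}+O_\prec(n^{-3/2}).\tag{7.3}$$

**Proof.** Let $\mathbf Z$ have rows $z_3,\dots,z_n$. For $s\in\mathbf R^2$ let $\theta(s)$ solve
$$\sum_{k\ge3}z_k\psi(\varepsilon_k-z_k^\top\theta)+s_1z_1+s_2z_2=0 .$$
Denote its residuals by $r_k(s)$, and put $W(s)=\sum_{k\ge3}\psi'(r_k(s))z_kz_k^\top$. Then $\partial\theta/\partial s_j=W(s)^{-1}z_j$ and $\sup_s\|W(s)^{-1}\|\prec n^{-1}$. Also $\hat\theta^{(12)}=\theta(0)$ and $\hat\theta^{(1)}=\theta(0,\psi(r_2^{(1)}))$.

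The bounds that follow hold simultaneously for all $s$, up to a factor $(1+|s|)^C$. This factor is harmless, because $e_i-r_i$ is a nonnegative multiple of $\psi(r_i)$, so that $|\psi(r_i)|\le|\psi(e_i)|\prec1$.

Put $A=\mathbf ZW(0)^{-1}$, $u_j=Az_j$ and $\Delta=\operatorname{diag}\big(\psi'(r_k(s))-\psi'(r_k(0))\big)$. We have $\|A\|\prec n^{-1/2}$. Since $A$ is independent of $z_j$, also $\max_k|u_{jk}|\prec n^{-1/2}$. From $|\theta(s)-\theta(0)|\prec n^{-1/2}$ we get $\|\Delta\|_{HS}\prec1$. The identity
$$W(s)^{-1}-W(0)^{-1}=-W(s)^{-1}\mathbf Z^\top\Delta A$$
now yields
$$\|W(s)^{-1}-W(0)^{-1}\|_{HS}\prec n^{-1},\qquad |W(s)^{-1}z_j-W(0)^{-1}z_j|\prec n^{-1}.\tag{7.4}$$
Hence, in Euclidean norm,
$$\theta(s)-\theta(0)=W(0)^{-1}(s_1z_1+s_2z_2)+O_\prec(n^{-1}).$$
If $|y|\prec1$ and $y$ depends only on observations $3,\dots,n$, then $y^\top W(0)^{-1}z_j\prec n^{-1}$. Take for $y$ the first unit vector and $(0,\hat\beta^{(12)})$. This shows that $a$ and $\tau$ change by $O_\prec(n^{-1})$.

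The same expansion gives $r(s)-r(0)=-\sum_ls_lu_l+O_\prec(n^{-1/2})$ in Euclidean norm. Therefore $\|\Delta\|\prec n^{-1/2}$ and, with $\psi_k''=\psi''(r_k(0))$,
$$\Delta_{kk}=-\psi_k''\sum_ls_lu_{lk}+\rho_k,\qquad |\rho|\prec n^{-1/2}.$$
Insert this into
$$W(s)^{-1}-W(0)^{-1}=-A^\top\Delta A+A^\top\Delta\mathbf ZW(s)^{-1}\mathbf Z^\top\Delta A .$$
For $i,j\in\{1,2\}$ we obtain
$$z_i^\top\big(W(s)^{-1}-W(0)^{-1}\big)z_j=\sum_ls_l\sum_k\psi_k''u_{ik}u_{jk}u_{lk}+O_\prec(n^{-1}),$$
$$\operatorname{tr}\big(W(s)^{-1}-W(0)^{-1}\big)=\sum_ls_l\sum_k\psi_k''(AA^\top)_{kk}u_{lk}+O_\prec(n^{-1}).$$

The second inner sum is $y^\top Az_l$ with $|y|\prec n^{-1/2}$ and $(y,A)$ independent of $z_l$, so it is $\prec n^{-1}$. In the first, the constant coordinate of $z_j$ contributes a vector of norm $\prec n^{-1/2}$ to $u_j$, and hence $O_\prec(n^{-1})$ to the sum. What remains is an odd polynomial in $(X_1,X_2)$ whose gradient is $\prec n^{-1}$. By the Gaussian Poincaré inequality in $L_q$, it is $\prec n^{-1}$. So both displayed differences are $\prec n^{-1}$.

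Integrating the first of them in $s$ gives (7.1). Next, $W^{(1)}$ equals $W(s)+\psi'(r_2^{(1)})z_2z_2^\top$ at $s=(0,\psi(r_2^{(1)}))$. By the Sherman–Morrison formula, the last term changes the inverse by a matrix of rank one and norm $\prec n^{-1}$. It changes the quadratic form at $z_1$ by at most $C(z_1^\top W(s)^{-1}z_2)^2\prec n^{-1}$. This proves the bounds on $\vartheta^{(1)}-\vartheta^{(12)}$ and $\kappa_1-\kappa_1^{(2)}$.

Now repeat the argument with only observation 1 taken out and $s=\psi(r_1)$. This gives $\vartheta-\vartheta^{(1)}\prec n^{-1}$ and, up to $O_\prec(n^{-1})$,
$$e_1-r_1=\kappa_1\psi(r_1),\qquad L_1=\frac{\kappa_1\psi'(r_1)}{1+\kappa_1\psi'(r_1)} .$$
These imply (7.2). Finally, $W^{-1}z_1=(1-L_1)W(s)^{-1}z_1$ and $|W(0)^{-1}z_1|^2=\operatorname{tr}W(0)^{-2}+O_\prec(n^{-3/2})$. With (7.4), this gives (7.3). ∎

Call a variable *small* if it is $\prec n^{-1/4}$ and has $L_2$-norm $O(n^{-1/2+\delta})$ for all $\delta>0$. Write $A\doteq B$ if $A-B$ is small and has $L_2$-norm $O(n^{-3/4+\delta})$ for all $\delta>0$. By Hölder's inequality, both properties survive multiplication by a variable $\prec1$, and a product of two small variables is $\doteq0$.

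Call $k(\varepsilon,\zeta,\vartheta)$ *tame* if it is smooth on $\{\tau,\kappa\ge0\}$ and it and each of its derivatives have polynomial growth. With $\varepsilon\sim F_n$ put
$$\mathsf Ek(\vartheta)=Ek(\varepsilon,\tau^{1/2}Z,\vartheta),\qquad D_i=k(\varepsilon_i,\zeta_i,\vartheta^{(i)})-\mathsf Ek(\vartheta^{(i)}),\qquad \mathsf Dk=\frac1n\sum_iD_i ,$$
where $\vartheta$ is held fixed in the expectation. By the heat equation, $\mathsf Ek$ is tame uniformly in $n$.

**Lemma 2.** *For tame $k$, the variable $\mathsf Dk$ is centered and small, and*
$$\frac1n\sum_ik(\varepsilon_i,\zeta_i,a^{(i)},\tau^{(i)},\kappa_i)\doteq\mathsf Ek(\vartheta)+\mathsf Dk.\tag{7.5}$$

**Proof.** Both $D_i$ and $D_i^{(j)}$ are centered given all observations but the $i$-th. This gives the identity of Müller, Schick and Wefelmeyer (2004),
$$nE(\mathsf Dk)^2=ED_1^2+(n-1)E\big[(D_1-D_1^{(2)})(D_2-D_2^{(1)})\big].\tag{7.6}$$
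By Lemma 1, $D_1-D_1^{(2)}\prec n^{-1/2}$, and the $L_2$ bound follows.

The variable $D^*=n^{-1}\sum_{j\ne1}D_j^{(1)}$ does not involve observation 1, and $\mathsf Dk-D^*\prec n^{-1/2}$. Thus
$$E(\mathsf Dk)^{2q}=E\big[D_1\big((\mathsf Dk)^{2q-1}-(D^*)^{2q-1}\big)\big]\le Cn^{-1/2+\delta}\big(\|\mathsf Dk\|_{2q}+n^{-1/2+\delta}\big)^{2q-2}.$$
Hence $\mathsf Dk\prec n^{-1/4}$.

By Taylor's formula and Lemma 1, (7.5) follows if the average of
$$B_i=(\kappa_i-\kappa^{(i)})\,\partial_\kappa k(\varepsilon_i,\zeta_i,\vartheta^{(i)})\prec n^{-1/2}$$
is $\doteq0$. Given $\zeta_i$, $\varepsilon_i$ and the other observations,
$$E(z_iz_i^\top|\,\cdot\,)-I\ \text{ has rank at most two and norm}\prec1.\tag{7.7}$$
So the mean of $B_i$ given the other observations is $\prec n^{-1}$. Lemma 1 gives $B_1-B_1^{(2)}\prec n^{-1}$. Identity (7.6), applied to the conditionally centered $B_i$, shows that their average has $L_2$-norm $O(n^{-1+\delta})$. ∎

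**Proof of Theorem 1.** We have the exact relations
$$\sum_i\psi(r_i)=0,\qquad\sum_iL_i=p+1,\qquad\sum_i\psi(r_i)(r_i-\varepsilon_i)=0 .$$
Write $\eta$ for the tame function $\eta(\varepsilon+\zeta-a,\kappa)$. Apply (7.2) and (7.5), and multiply the first and third relations by $\kappa$. With $\mathsf E$ evaluated at $\vartheta$, we get
$$(\mathsf E+\mathsf D)\eta\doteq0,\qquad(\mathsf E+\mathsf D)\eta'\doteq\frac pn,\qquad(\mathsf E+\mathsf D)(\eta\zeta)\doteq(\mathsf E+\mathsf D)\eta^2\doteq\frac pn\hat\tau.\tag{7.8}$$
Stein's identity gives $\mathsf E(\eta\zeta)=\tau\mathsf E\eta'$. Therefore
$$\frac pn(\hat\tau-\tau)\doteq\mathsf DM,\qquad M=\eta\zeta-\tau\eta'.\tag{7.9}$$

*The limit of $\vartheta$.* Lemma 1 and Burkholder's inequality give $\vartheta-E\vartheta\prec n^{-1/2}$. By (7.8), each limit point of the bounded sequence $E\vartheta$ solves (2.2). Every solution has $\kappa>0$ because $E\eta'=\gamma$. It has $\tau>0$ because $\eta$ is strictly increasing and $F$ is nondegenerate.

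Take two solutions, indexed by $j=1,2$, and set $\rho_j=\varepsilon+\tau_j^{1/2}Z-a_j-\eta_j$. Then $\psi(\rho_j)=\eta_j/\kappa_j$, and by the Cauchy–Schwarz inequality
$$E[\eta_j(\rho_k-\varepsilon)]=\gamma(\tau_j\tau_k)^{1/2}-E\eta_j\eta_k\ge0,$$
with equality for $j=k$. Hence $E[(\psi(\rho_1)-\psi(\rho_2))(\rho_1-\rho_2)]\le0$, and so $\rho_1=\rho_2$. The relations
$$E\rho_j=-a_j,\qquad EZ\rho_j=(1-\gamma)\tau_j^{1/2},\qquad E\psi(\rho_j)^2=\gamma\tau_j/\kappa_j^2$$
show that the solutions coincide. Thus $E\vartheta\to(a_\psi,\tau_\psi,\kappa_\psi)$.

*The variance of $\mathsf Dk$.* We have $\kappa=\sum_i\psi'(r_i)z_i^\top W^{-2}z_i$. By (7.2), (7.3) and (7.5), it follows that $n\operatorname{tr}W^{-2}\to\kappa_\psi^2/E[\eta'(1-\eta')]$ in probability. The moments of this variable are bounded. By Lemma 1,
$$D_1-D_1^{(2)}=-G\,(\partial_\zeta k)_1(\eta/\kappa)_2+O_\prec(n^{-1}),$$
where the subscripts denote evaluation at $(\varepsilon_1,\zeta_1^{(2)},\vartheta^{(12)})$ and $(\varepsilon_2,\zeta_2^{(1)},\vartheta^{(12)})$. Condition on these arguments and on observations $3,\dots,n$. By (7.7), the conditional mean of $G^2$ is $\operatorname{tr}(W^{(12)})^{-2}+O_\prec(n^{-2})$. Now (7.6) yields, at the solution of (2.2),
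$$nE(\mathsf Dk)^2\to\operatorname{Var}k+\frac{(E[\eta\,\partial_\zeta k])^2}{E[\eta'(1-\eta')]}.\tag{7.10}$$

*The estimator.* Outside a rare event, $\hat\tau$, $\tau$ and all $\tau^{(i)}$ are below $t_0$. We may therefore replace $h_{t\wedge t_0}$ by a tame extension of $h_t$ from $[0,t_0]$. With $\xi_i=\varepsilon_i+\zeta_i$ we have $e_i-\bar e=\xi_i-\mathsf D\xi+O_\prec(n^{-1})$. The average of $h^{(j)}_\tau(\xi_i)$ differs from $c_{jn}=\int h^{(j)}dF_n$ by a small variable. A Taylor expansion in the small variables $\mathsf D\xi$ and $\hat\tau-\tau$, together with (7.9), gives
$$\hat H_\psi-\int h\,dF_n\doteq\mathsf D\Big(h_\tau(\xi)-c_{1n}\xi-\frac{nc_{2n}}{2p}M\Big).\tag{7.11}$$
This proves the statement on the bias.

It remains to evaluate (7.10). Put $g=h_\tau(\xi)-c_1\xi$, $B=E[h_\tau'(\xi)\eta]$, $\omega=E\eta'^2$ and $d=\tau c_2/(2\gamma)$. Stein's identity gives $E[kM]=\tau E[\eta\,\partial_\zeta k]$ for tame $k$, and $E[\eta\,\partial_\zeta M]=\tau(\gamma+\omega)$. Since $E\eta=0$, the limit is
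$$\operatorname{Var}g-2dB+d^2(\gamma+\omega)+\frac{(B-d(\gamma+\omega))^2}{\gamma-\omega}=\operatorname{Var}g-2\gamma d^2+\frac{(B-2\gamma d)^2}{\gamma-\omega}.$$
This is (2.3). ∎

**Proof of Theorem 2.** The bound on $\vartheta$ depends only on $\gamma$, $m$, $|\psi(0)|$ and the bounds on $\psi'$. Together with uniqueness in (2.2), this shows that $\tau_\psi$ and $V_\psi$ are continuous in $F\in\mathcal F_m$, and in $\psi$ in the sense of Section 3. It therefore suffices to take the infimum over the $\psi_j$.

Consider the compact set
$$\mathcal K_m=\Big\{F\in\mathcal F_m:\min_{j\le m}\tau_{\psi_j}\le t_m-2/m\Big\}.$$
Let $\omega_j(F)$ be the weights (3.2) computed from $\tau_{\psi_j}$ and $V_{\psi_j}$. Put $V^{(m)}(F)=\sum_j\omega_j(F)V_{\psi_j}$, which is continuous on $\mathcal K_m$.

Fix $m$ and let $F_n\to F$ in $\mathcal K_m$. If $\tau_{\psi_j}\ge t_m$, then $\hat\omega_j=0$ outside a rare event. Otherwise, by Lemmas 1 and 2, each average entering $\hat\tau_{\psi_j}$ and $\hat V_{\psi_j}$ is a deterministic sequence with the right limit plus $O_\prec(n^{-1/4})$. The same then holds for the weights. Since the errors (7.11) are small, we can replace the weights by deterministic ones at a cost of $o(n^{-1/2})$ in $L_2$.

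By Theorem 1, convexity and compactness, there is an $n_m$ such that, for $n\ge n_m$ and all $F\in\mathcal K_m$,
$$n^{1/2}\big|E\hat H^{(m)}-Eh(\varepsilon)\big|\le1/m,\qquad nE\big(\hat H^{(m)}-Eh(\varepsilon)\big)^2\le V^{(m)}(F)+1/m .$$
Choose $m_n\to\infty$ with $n\ge n_{m_n}$ for large $n$.

Now let Assumption 1 hold and $\tau_{\psi_j}(F)<w$. Then $F_n\in\mathcal K_{m_n}$ eventually. The indices $l$ with $V_{\psi_l}(F_n)>V_{\psi_j}(F)+2\delta$ contribute $O(m_n^2e^{-\delta m_n})$ to $V^{(m_n)}(F_n)$. Hence $\limsup V^{(m_n)}(F_n)\le V_{\psi_j}(F)$. This proves the first assertion.

Let $f$ be log-concave. If it is normal, least squares has $\tau_\psi=\tau_*$ and $\eta=\tau_*\ell_{\tau_*}$, so $V_\psi=V_*$. Otherwise take $t\in(\tau_*,\tau_0)$ and work in $L_2(f_t)$. Let $\mathcal C_t$ be the convex set of smooth functions $\eta$ with $\int\eta f_t=0$ and $\int\eta'f_t=\gamma$, such that $0<\eta'<1$ and $\eta'$ is constant outside a compact set. With $\eta_t=\gamma\ell_t/J_t$, every $\eta\in\mathcal C_t$ satisfies
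$$\|\eta\|^2=\gamma^2/J_t+\|\eta-\eta_t\|^2.\tag{7.12}$$

We have $0\le\eta_t'\le\gamma/(tJ_t)<1$. So $\eta_t$ and its derivative can be approximated from $\mathcal C_t$: take $\eta'$ proportional to $\phi\eta_t'+(1-\phi)\gamma$ with smooth compactly supported $\phi<1$ increasing to one. Because $\gamma^2/J_t<\gamma t$, we can choose an approximation with error at most $t-\tau_*$ and squared norm below $\gamma t$.

The function $z\mapsto\gamma z$ belongs to $\mathcal C_t$ and has squared norm $\gamma^2(\sigma^2+t)>\gamma t$. Some convex combination $\eta$ of the two therefore has $\|\eta\|^2=\gamma t$. The relation $\psi(z-\eta(z))=\eta(z)$ defines a score for which $(0,t,1)$ solves (2.2).

Let $t\downarrow\tau_*$. By (7.12), $\|\eta-\eta_t\|\to0$, so the weight of $\gamma z$ tends to zero. The denominator in (2.3) thus tends to $\tau_*$ times the positive derivative (3.1). The numerator is $\langle h_t',\eta-t\ell_t\rangle^2$ and tends to zero. Hence $V_\psi\to V_*$. ∎

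### The information bound

**Proof of Proposition 1.** We work in (5.1) with $t=t_n$. Write $\tilde f=f(1+t_nv)$ and $\tilde v=v/(1+t_nv)$. The location score $\tilde\ell$ of $\tilde f$ differs from $\ell$ by $o(1)$ uniformly.

Keep $p$ fixed and continue the sample beyond $n$. Let $B=\beta-\hat\beta_n$, where $\hat\beta_n$ is now the least squares estimator without intercept from the first $n$ observations. For $N\ge n$, the field $\mathcal G_N$ is generated by $X_j$ and $\varepsilon_j+X_j^\top B$, $j\le N$. Define
$$S_N=\sum_{i\le N}\tilde v(\varepsilon_i),\qquad U_N=E(S_N|\mathcal G_N),\qquad b_N=B-E(B|\mathcal G_N),$$
$$Q_N=|b_N|^2,\qquad C_N=E(b_Nb_N^\top|\mathcal G_N),\qquad \tau_N=\operatorname{tr}C_N .$$
Replacing $\hat\beta_n$ by $\hat\beta_N$ does not change $b_N$, so $b_N$ is symmetric in the first $N$ observations. The variables $Q_N$ and $\tau_N$ have bounded moments and are bounded outside a rare event, since this is true of $B$.

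Both $U_N$ and $E(B|\mathcal G_N)$ are martingales, and $EU_N^2=O(N)$. Fix $\delta>0$ and put $k=\lceil n^{2/3}\rceil$. Averaging over $N$, we find $N\in[(1+\delta)n,(1+2\delta)n]$ with
$$E(U_{N+2}-U_N)^2=O(1),\quad E|b_N-b_{N+1}|^2=O(1/n),\quad E|b_{N-k}-b_N|^2=O(k/n).\tag{7.13}$$
We pass to subsequences freely, and so assume $p/N\to\gamma'$. For small $\delta$, Assumption 3 holds with $\gamma'$ in place of $\gamma$. In this proof $\tau,K,\lambda,\Gamma$ refer to $\gamma'$.

Abbreviate $x=X_{N+1}$, $\varepsilon=\varepsilon_{N+1}$, $\zeta=x^\top b_N$ and $\xi=\varepsilon+\zeta$. Then $\mathcal G_{N+1}$ is generated by $\mathcal G_N$, $x$ and $\xi$.

*Step 1: concentration.* Let $T$ be a function of the first $N$ observations, and put $y=E(Tb_N|\mathcal G_N)$. Then $|y|^2=E(T\xi\,y^\top x|\mathcal G_N)$. Condition on $\mathcal G_{N+1}$ and use the Cauchy–Schwarz inequality to obtain
$$|E(Tb_N|\mathcal G_N)|^2\le(E\varepsilon^2+3\tau_N)\,E\big(E(T|\mathcal G_{N+1})^2\big|\mathcal G_N\big).\tag{7.14}$$
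Taking for $T$ the coordinates of $b_N$ and using (7.13) gives $E\operatorname{tr}C_N^2=O(1/n)$.

The $k$ variables $\varepsilon_j+X_j^\top b_{N-k}$, $N-k<j\le N$, are $\mathcal G_N$-measurable. Given the earlier observations, they are independent with second moment $E\varepsilon^2+Q_{N-k}$. Hence $E\operatorname{Var}(Q_{N-k}|\mathcal G_N)=O(1/k)$.

The vector $d=b_{N-k}-b_N$ is $\mathcal G_N$-measurable, and $Q_N=Q_{N-k}-2d^\top b_N-|d|^2$. Moreover,
$$Ed^\top C_Nd\le\big(E\operatorname{tr}C_N^2\;E|d|^4\big)^{1/2}=O(k^{1/2}/n).$$
It follows that $E(Q_N-\tau_N)^2=O(n^{-2/3})$. Since $S=S_N-U_N\prec n^{1/2}$, we get
$$E\big[|S|(Q_N-\tau_N)^2\big]\to0.\tag{7.15}$$

*Step 2: the conditional law of the new error.* Let $\nu$ be the law of $\zeta$ given $(\mathcal G_N,x)$. Then
$$E(\phi(\varepsilon)|\mathcal G_{N+1})=\frac{(\phi\tilde f)*\nu(\xi)}{\tilde f*\nu(\xi)},\tag{7.16}$$
and the denominator is the conditional density of $\xi$. Let $b'$ be a conditionally independent copy of $b_N$ given $\mathcal G_N$. The characteristic function $\hat\nu$ satisfies
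$$E\big|\hat\nu(u)-e^{-u^2\tau_N/2}\big|^2=E\big[e^{-u^2|b_N-b'|^2/2}-2e^{-u^2(Q_N+\tau_N)/2}+e^{-u^2\tau_N}\big].$$
This tends to zero by Step 1, because $E(b_N^\top b')^2=E\operatorname{tr}C_N^2$.

Plancherel's formula and tightness give $E\int|g*\nu-g*\varphi_{\tau_N}|\to0$ for continuous $g$ with compact support, and hence for all integrable $g$. Write $K_t$ for the operator $K$ with variance $t$. For bounded $\phi$ we conclude that
$$E(\phi(\varepsilon)|\mathcal G_{N+1})-K_{\tau_N}\phi(\xi)\to0\ \text{ in }L_2,\qquad E\int|\tilde f*\nu-f_{\tau_N}|\to0.\tag{7.17}$$

*Step 3: the limit of $\tau_N$.* Given $\mathcal G_{N+1}$, the vector $b_{N+1}$ has density proportional to
$$b\mapsto\prod_{i\le N+1}\tilde f\big(E(\varepsilon_i|\mathcal G_{N+1})-X_i^\top b\big).$$
Finite Fisher information allows us to integrate by parts against $1$ and against $b$. This gives
$$\sum_{i\le N+1}X_iE(\tilde\ell(\varepsilon_i)|\mathcal G_{N+1})=0,\qquad\sum_{i\le N+1}\operatorname{Cov}(\tilde\ell(\varepsilon_i),\varepsilon_i|\mathcal G_{N+1})=p.\tag{7.18}$$

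Multiply the second identity by $g(\tau_{N+1})$, with $g$ bounded and Lipschitz, and use exchangeability. Step 1 and (7.13) show that $\tau_{N+1}-\tau_N\to0$ in probability. Apply (7.17) to truncations of $\ell$ and of the identity function. Since $E\operatorname{Cov}(\ell(\varepsilon),\varepsilon\,|\,\varepsilon+t^{1/2}Z)=tJ_t$, we obtain
$$E\big[g(\tau_N)(\tau_NJ_{\tau_N}-\gamma')\big]\to0 .$$
So every limit law of $\tau_N$ is concentrated on the unique root, and $\tau_N\to\tau$ in probability.

By (7.17) and truncation, $\|E(\phi(\varepsilon)|\mathcal G_{N+1})-q(\xi)\|_2\to\|K\phi-q\|$ for $\phi\in L_2(f)$ and $q\in C_c^\infty$. This has the following consequence.

(∗) Suppose $T$ is bounded in $L_2$, $u\in L_2(f_\tau)$, and $E[Tq(\xi)]\to\langle u,q\rangle$ for all $q\in C_c^\infty$. Then $E[T\,E(\phi(\varepsilon)|\mathcal G_{N+1})]\to\langle u,K\phi\rangle$ for all $\phi\in L_2(f)$.

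*Step 4: the increment of the score.* The increment $D=U_{N+1}-U_N$ equals $E(S+\tilde v(\varepsilon)|\mathcal G_{N+1})$ and is bounded in $L_2$. Hence
$$c_N:=E(SQ_N|\mathcal G_N)=E(D\xi^2|\mathcal G_N)-E[\tilde v(\varepsilon)\varepsilon^2]$$
is uniformly integrable. We may assume $Ec_N\to c$.

Given the first $N$ observations, $\zeta$ is $N(0,Q_N)$. For $q\in C_c^\infty$ put $m_q(t)=Eq(\varepsilon+t^{1/2}Z)$. This function has a bounded second derivative, and $m_q'(\tau)\to\langle\lambda,q\rangle$. Expanding it around $\tau_N$ and using (7.15) gives
$$E[Sq(\xi)]=E[Sm_q(Q_N)]=E[c_Nm_q'(\tau_N)]+o(1).$$
Therefore
$$E[Dq(\xi)]\to\langle u,q\rangle,\qquad u=Kv+c\lambda .$$
By exchangeability and (∗),
$$\frac{EU_{N+1}^2}{N+1}=E[U_{N+1}\tilde v(\varepsilon)]=E[D\tilde v(\varepsilon)]\to\|Kv\|^2+c\langle\lambda,Kv\rangle.\tag{7.19}$$

*Step 5: the constant $c$.* Put
$$y=E\big((S_{N+1}-U_{N+1})b_{N+1}\big|\mathcal G_{N+1}\big),\qquad T=x^\top y=E\big((S+\tilde v(\varepsilon)-D)\zeta\big|\mathcal G_{N+1}\big).$$
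Inequality (7.14) with $N+1$ in place of $N$, together with (7.13), gives $E|y|^2=O(1)$. By exchangeability and the bound on the largest singular value,
$$ET^2=\frac1{N+1}E\sum_{i\le N+1}(X_i^\top y)^2=O(1).$$
The first identity in (7.18) and exchangeability give
$$E\big[T\,E(\tilde\ell(\varepsilon)|\mathcal G_{N+1})\big]=0.\tag{7.20}$$

Let $q\in C_c^\infty$. Stein's identity and the expansion of Step 4, now applied to $tm_{q'}(t)$, yield
$$E[(S+\tilde v(\varepsilon))\zeta q(\xi)]=E[(S+\tilde v(\varepsilon))Q_Nq'(\xi)]\to c\langle\ell_\tau,q\rangle+\tau\langle u,q'\rangle .$$
Write $\zeta=\xi-\varepsilon$ and apply (∗) to $Dq(\xi)$ and the identity function. This gives $E[D\zeta q(\xi)]\to\tau\langle u,q\ell_\tau\rangle$. Subtracting and integrating by parts, we find
$$E[Tq(\xi)]\to\langle c\ell_\tau-\tau u',q\rangle .$$
Now (∗), (7.20) and $K\ell=\ell_\tau$ imply
$$0=\langle c\ell_\tau-\tau u',\ell_\tau\rangle=cJ_\tau-2\tau\langle u,\lambda\rangle .$$
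Since $J_\tau=\gamma'/\tau$, this says $c=\langle Kv,\lambda\rangle/\Gamma$.

Insert this into (7.19), use $I_n(t_n)=EU_n^2\le EU_{N+1}^2$, and let $\delta\to0$. The expression for $I(v)$ is continuous in $\gamma'$, so the proposition follows. ∎

**Proof of Theorem 3.** We first reduce the problem to $\mathcal G_n$. Fix $n$, give $t$ a prior density $\pi$ on a short interval, and let $\beta\sim N(0,\rho I)$. The data are equivalent to $\mathcal G_n$ together with $\hat\beta_n=\beta-B$. The joint law of $t$ and the data is within total variation $E|B|\rho^{-1/2}$ of a law under which $\hat\beta_n$ is independent of everything else.

Estimators may be truncated to the bounded range of the functional
$$\chi(t)=\int h(z-\alpha_t)(1+tv(z))f(z)\,dz .$$
Letting $\rho\to\infty$ shows that the minimax risk is at least the Bayes risk based on $\mathcal G_n$. Take $\pi$ smooth and vanishing at the endpoints. By the van Trees inequality (Gill and Levit, 1995), this Bayes risk is at least
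$$\Big(\int\chi'\pi\Big)^2\Big/\Big(\int I_n\pi+\int\pi'^2/\pi\Big).\tag{7.21}$$

The functions $f'$ and $(vf)'$ are integrable against polynomials. Hence $\chi$ is continuously differentiable, with
$$\dot\chi(v):=\chi'(0)=\int(h(z)-c_1z)v(z)f(z)\,dz,\qquad c_1=\int h\ell f .$$
Scale $\pi$ to an interval of length proportional to $cn^{-1/2}$, and let $n\to\infty$ and then $c\to\infty$. If $R$ is finite, Proposition 1 gives $\dot\chi(v)^2\le R\,I(v)$ for all $v\in\mathcal V$.

For (b), note that $I(v)\le C\|Kv\|^2$ and $\int zv(z)f(z)\,dz=E[\xi\,Kv(\xi)]$. So $|\int hvf|\le C\|Kv\|$. By the Riesz theorem there is a $q\in L_2(f_\tau)$ with
$$\int hvf=\langle q,Kv\rangle=\int(q*\varphi_\tau)vf\qquad\text{for all }v\in\mathcal V .$$
Thus $h-q*\varphi_\tau$ is constant $F$-almost everywhere, and the constant can be absorbed into $q$.

For (a), we use that $K\mathcal V$ is dense in the space of centered functions in $L_2(f_\tau)$. Indeed, a centered $q$ orthogonal to it has $q*\varphi_\tau=0$ $F$-almost everywhere. Then $q=0$ by uniqueness of Laplace transforms.

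On this space define $\mathcal Iq=q+\lambda\langle\lambda,q\rangle/\Gamma$. Then
$$I(v)=\langle Kv,\mathcal IKv\rangle,\qquad\mathcal I^{-1}q=q-\frac{2\tau^2}\gamma\lambda\langle\lambda,q\rangle .$$
The function $q_*(\xi)=h_\tau(\xi)-c_0-c_1\xi$ satisfies $\dot\chi(v)=\langle q_*,Kv\rangle$ and $\langle q_*,\lambda\rangle=c_2/2$. Hence
$$R\ge\sup_v\frac{\dot\chi(v)^2}{I(v)}=\langle q_*,\mathcal I^{-1}q_*\rangle=V_*.\qquad∎$$

**Proof of Theorem 4.** Write $E_s$ for expectation under $t=sn^{-1/2}$, and put $\Delta_n(s)=n^{-1/2}U_n(sn^{-1/2})$. Suppose $\mathcal G_n$-measurable statistics $T_n$ satisfy, locally uniformly in $s$,
$$E_sT_n\to sd,\qquad\limsup_nE_s(T_n-sd)^2\le V .$$
Differentiating the product likelihood of the errors twice and using the Cauchy–Schwarz inequality shows that $s\mapsto E_sT_n$ has locally bounded second derivatives, uniformly in large $n$. So its first derivative $E_s[T_n\Delta_n(s)]$ tends to $d$. With Proposition 1 we get, locally uniformly in $s$,
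$$\limsup_nE_s\big(\Delta_n(s)-T_n+sd\big)^2\le I(v)-2d+V.\tag{7.22}$$
If $d=\langle q,Kv\rangle$ and $V=\langle q,\mathcal I^{-1}q\rangle$, the right side is at most $\|\mathcal IKv-q\|^2$.

Polynomials are dense in $L_2(f_\tau)$ because $f_\tau$ has an exponential moment. Choose a centered polynomial $q$ close to $\mathcal IKv$. For the polynomial $h=q*\varphi_\tau$ put
$$T_n=n^{1/2}\big(\hat H_\psi+c_1(\hat\alpha+\bar e)\big).$$
By Lemma 1, $\hat\alpha+\bar e-\alpha_t\doteq\mathsf D\xi$, which cancels the linear term in (7.11). So $T_n$ satisfies the conditions above with $d=\langle q,Kv\rangle$. The scores constructed in the proof of Theorem 2 make $V$ arbitrarily close to $\langle q,\mathcal I^{-1}q\rangle$. Thus the right side of (7.22) and $|d-I(v)|$ can both be made arbitrarily small.

The likelihood ratios between $s$ and $0$ are bounded in $L_2$ in both directions. Comparing (7.22) at $s$ and at $0$ therefore gives
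$$E_0\big|\Delta_n(s)-\Delta_n(0)+sI(v)\big|\to0$$
locally uniformly. Since $\Delta_n(s)$ is the derivative of $\log\Lambda_n(s)$, integration yields the stated expansion.

The variables $\Lambda_n(s)$ are uniformly integrable with mean one. Hence every limit law of $\Delta_n(0)$ has moment generating function $e^{s^2I(v)/2}$. This proves local asymptotic normality.

Now let $h$ be the given function. Theorems 2 and 3 give $R=V_*$. By Theorem 2, (7.22) applies to $T_n=n^{1/2}(\hat H-c_0)$ with $q=q_*$. So $T_n$ is approximated arbitrarily well in $L_2$ by the variables $\Delta_n(0)$ belonging to suitable directions in $\mathcal V$. These variables are linear in the direction. It follows that, for every $v$, $T_n$ and $\Delta_n(0)$ are jointly asymptotically normal, with variances $V_*$ and $I(v)$ and covariance $\dot\chi(v)$. Le Cam's third lemma completes the proof. ∎

### The distribution function

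**Proof of Theorem 5.** *Lower bound.* Take $f=\varphi_1$, $\omega^2=C_0\log n$ with $C_0$ large, and
$$v(z)=\omega^{-s}\big(\sin(\omega(z-z_0))-c_\omega\big),$$
where $c_\omega=O(e^{-\omega^2/2})$ centers $v$. For $|t|\le1$ the centered versions of $f(1+tv)$ belong to $\mathcal H(s,m)$ if $m$ is large. An integration by parts shows that the functional has derivative $-(f(z_0)+o(1))\omega^{-s-1}$, uniformly in $t$. By (7.21), it suffices to show that $I_n(t)$ is bounded.

Use the notation of the proof of Proposition 1 with $N=2n$. Put $I_j=EU_j^2$ and $\rho^2=E\big[E(\tilde v(\varepsilon)|\mathcal G_{N+1})^2\big]$. For $n<j\le N$, exchangeability gives, as in (7.19),
$$I_j=jE\big[(U_j-U_{j-1})\tilde v(\varepsilon_j)\big]\le j\rho\,(I_j-I_{j-1})^{1/2}.$$
If $I_n>0$, this implies $1/I_{j-1}-1/I_j\ge(j\rho)^{-2}$. Summing over $j$ yields
$$I_n\le4n\rho^2.\tag{7.23}$$

For $t=0$, the vector $b_N-b'$ is $N(0,2(\mathbf X^\top\mathbf X)^{-1})$ given the design matrix $\mathbf X$. Hence $P(|b_N-b'|^2\le c)\le e^{-cn}$ for some $c>0$. For other $t$, the joint density of the sample and its conditionally independent copy changes by at most the factor
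$$\big((1+\|v\|_\infty)^2/(1-\|v\|_\infty)\big)^N=e^{o(n)}.$$
So the bound persists with a smaller $c$.

The Fourier transform of $vf$ is bounded by $Ce^{-(|u|-\omega)^2/2}$. Plancherel's formula gives
$$E\int\big((vf)*\nu\big)^2=\frac1{2\pi}\int|\widehat{vf}(u)|^2\,Ee^{-u^2|b_N-b'|^2/2}\,du\le Ce^{-c'\omega^2}.$$
By (7.16), splitting the integral at $\pm n$,
$$\rho^2\le CE\int|(vf)*\nu|\le Cn^{1/2}e^{-c'\omega^2/2}+CP(|\xi|>n)=O(n^{-2})$$
for large $C_0$. By (7.23), $I_n(t)\to0$ uniformly in $t$.

*Upper bound.* Use least squares, with $t_0$ larger than the supremum of $\tau_0$ over $\mathcal F_m$. Let $h$ be the convolution of $\mathbf 1[\,\cdot\le z_0]$ with a kernel of bandwidth $1/\omega$. Choose the kernel so that its Fourier transform is smooth, even, supported in $[-1,1]$ and equal to one near zero. Then $|Eh(\varepsilon)-F(z_0)|\le C\omega^{-s-1}$.

The map $(t,z)\mapsto h_{t\wedge t_0}(z)$ has supremum and Lipschitz constant at most $B_n=C\omega^Ce^{t_0\omega^2/2}$. By Lemmas 1 and 2 and (7.9), $\hat H_\psi$ differs from $n^{-1}\sum_ih_{\tau^{(i)}\wedge t_0}(\xi_i)$ by $B_nO_\prec(n^{-1/4})$. By (7.6), this average differs from $Eh(\varepsilon)$ by $O(B_nn^{-1/2+\delta})$ in $L_2$. These bounds hold along every convergent sequence in the compact set $\mathcal F_m$, and hence uniformly. For $\omega^2=(\log n)/(5t_0)$ both errors are $O(n^{-1/10})$. The mean squared error is therefore $O((\log n)^{-(s+1)})$. ∎
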